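# A Short Proof of the KKT Theorem for the Reformulation of Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Dunder and Martínez reformulated the minimization of the $p$-th smallest of $m$ functions as a nonlinear program with complementarity constraints. For continuously differentiable functions on $\mathbb R^n$, they proved that a feasible point of this program is a KKT point if it lies over a first-order stationary point of the original problem and has the same objective value. We prove this theorem by one sign argument and one count, without constructing multipliers. The proof extends to smoothly constrained domains that satisfy Abadie's qualification. We also give short proofs, under the original hypotheses, of their theorems on the equivalence of the two problems and on the sum of squares of infeasibilities.

**Keywords:** Order-value optimization, complementarity constraints, KKT conditions, Farkas' lemma.

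## 1 Introduction

Let $f_1,\dots,f_m$ be real functions on a set $\Omega$, fix $p\in\{1,\dots,m\}$, and let $f(x)$ be the $p$-th smallest of the numbers $f_1(x),\dots,f_m(x)$. The order-value optimization (OVO) problem is

$$\text{Minimize } f(x)\quad\text{s.t. } x\in\Omega. \tag{1}$$

It was studied in [2] and includes the minimax problem and the minimization of the discrete Value-at-Risk.

In [3], Andreani, Dunder and Martínez replaced (1) by a smooth program with complementarity constraints. That program violates the Mangasarian–Fromovitz qualification at every feasible point. Nevertheless, for $C^1$ functions on $\Omega=\mathbb R^n$, first-order stationary points of (1) generate KKT points of the program. We take this result, Theorem 5.1 of [3], as the main theorem. Its proof in [3] rests on a lemma with eleven conclusions. It divides the indices into five classes, solves an auxiliary linear program, tabulates multipliers and checks the KKT equations in ten cases.

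We argue with directions instead. A direction that satisfies the linearized constraints and lowers the objective of the program must lower, to first order, enough of the $f_i$ to contradict stationarity. This needs only two of the four groups of equality constraints to be linearized, and no case analysis. We also reprove the other theorems of [3] on the reformulation, so the simplification covers all of them. In particular, one identity replaces the four cases of its Theorem 4.1. The second-order conditions of [3] are not used for the reformulation and are not treated here.

Testing the KKT property on the linearized cone is classical [9, Chapter 12]. It has been applied to complementarity constraints in [6] and to cardinality constraints in [5]. Stationary points of related reformulations of chance constraints are studied in [1, 8]. The idea of combining the stationarity conditions of a sum of squares so that a power of the complementarity gap appears comes from work on merit functions [4, 7]. The count in Lemma 3.1(a) and the constructions in Lemma 3.1(b, c) appear in [3], and our Sections 2 and 3 are streamlined versions of arguments given there. Our contribution is the proofs of Theorems 4.1 and 5.1. We know of no earlier proofs of these two theorems other than those in [3].

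Section 2 recalls first-order stationarity, and Section 3 treats the equivalence of the two problems. Section 4 concerns the sum of squares of infeasibilities. Section 5 proves the main theorem; that proof depends only on Lemma 3.1(a) and Farkas' lemma. Section 6 contains final remarks. The theorems of Sections 3–5 have the same numbers as in [3].

We write $F=(f_1,\dots,f_m)$ and $e=(1,\dots,1)$. The norm is Euclidean, $v_+$ is the componentwise positive part of $v$, and $\#A$ is the cardinality of $A$.

## 2 Optimality conditions

From now on $\Omega\subset\mathbb R^n$. By definition, $f(x)\le t$ if and only if $f_i(x)\le t$ for at least $p$ indices, and likewise with strict inequalities. Thus $f=\min_{\#S=p}\max_{i\in S}f_i$, which is continuous when the $f_i$ are. Put

$$L(x)=\{i\mid f_i(x)<f(x)\},\qquad E(x)=\{i\mid f_i(x)=f(x)\},$$

and note that $\#L(x)<p$.

A *unit tangent direction* to $\Omega$ at $x$ is a limit $d=\lim (x^k-x)/\|x^k-x\|$, where $x^k\in\Omega\setminus\{x\}$ and $x^k\to x$. If $\Omega=\mathbb R^n$, every unit vector is such a direction. Following [3], we call $x\in\Omega$ *first-order stationary* if every unit tangent direction $d$ satisfies

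$$\#\{i\in E(x)\mid\langle\nabla f_i(x),d\rangle<0\}<p-\#L(x). \tag{2}$$

**Theorem 2.1.** *Let the $f_i$ be continuous on $\Omega$ and let $x$ be a local minimizer of (1). If $f_i$ is differentiable at $x$ for each $i\in E(x)$, then $x$ is first-order stationary.*

*Proof.* Suppose that $d=\lim(x^k-x)/\|x^k-x\|$ violates (2). For large $k$, the inequality $f_i(x^k)<f(x)$ holds for the indices counted in (2), by differentiability, and for those in $L(x)$, by continuity. These are at least $p$ indices, so $f(x^k)<f(x)$, a contradiction. $\square$

## 3 Nonlinear-programming reformulation

The program of [3] has variables $x$, $r,u,w\in\mathbb R^m$ and $z\in\mathbb R$:

$$\text{Minimize } z\quad\text{s.t.}\quad
\begin{cases}
\langle r,w\rangle=0,\quad \langle e-r,u\rangle=0,\quad \langle e,r\rangle=p,\\
u-w+F(x)-ze=0,\\
u\ge0,\quad 0\le r\le e,\quad w\ge0,\quad x\in\Omega.
\end{cases} \tag{3}$$

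The first two inner products have nonnegative terms. Hence $r_iw_i=(1-r_i)u_i=0$ for every $i$ at a feasible point.

**Lemma 3.1.**

(a) *If $(x,r,u,w,z)$ is feasible, then $S=\{i\mid r_i>0\}$ has at least $p$ elements, and $f_i(x)=z-u_i\le z$ for $i\in S$. In particular, $f(x)\le z$.*

(b) *Given $x\in\Omega$, let $r$ be the indicator vector of $p$ indices with the smallest values $f_i(x)$. Put $z=f(x)$, $u=(ze-F(x))_+$ and $w=(F(x)-ze)_+$. Then $(x,r,u,w,z)$ is feasible.*

(c) *If $(x,r,u,w,z)$ is feasible and $z>f(x)$, then $(x,\,r,\,u-tr,\,w+t(e-r),\,z-t)$ is feasible for all small $t>0$.*

*Proof.* (a) The $r_i$ are at most $1$ and add up to $p$, so $\#S\ge p$. For $i\in S$ we have $w_i=0$, that is, $f_i(x)=z-u_i$.

(b) We have $u-w=ze-F(x)$. Also $w_i=0$ at the chosen indices and $u_i=0$ at the others.

(c) At least $p$ indices have $f_i(x)<z$. Each of them has $u_i>0$ and hence $r_i=1$. Since $\langle e,r\rangle=p$, all the other $r_i$ vanish. So $u-tr\ge0$ for small $t$, and $\langle r,e-r\rangle=0$ preserves the first two constraints. Finally, $u-w$ and $ze$ both decrease by $te$. $\square$

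**Theorem 3.1.** *A point $x\in\Omega$ solves (1) if and only if some $(x,r,u,w,z)$ solves (3). In that case $z=f(x)$.*

*Proof.* By Lemma 3.1(a, b), the least feasible $z$ for a given $x$ is $f(x)$. $\square$

**Theorem 3.2.** *Let the $f_i$ be continuous on $\Omega$.*

(a) *If $x$ is a local minimizer of (1), every feasible $(x,r,u,w,f(x))$ is a local minimizer of (3).*

(b) *Fix $x$ and $z$. Suppose that feasible points $(x,r,u,w,z)$ exist and that all of them are local minimizers of (3). Then $z=f(x)$ and $x$ is a local minimizer of (1).*

The existence assumption in (b) is implicit in [3].

*Proof.* (a) A nearby feasible point $(\tilde x,\tilde r,\tilde u,\tilde w,\tilde z)$ has $\tilde z\ge f(\tilde x)\ge f(x)$.

(b) Lemma 3.1(a, c) gives $z=f(x)$. Suppose that $x^k\to x$ in $\Omega$ with $f(x^k)<f(x)$. The feasible points that Lemma 3.1(b) assigns to the $x^k$ form a bounded sequence. By continuity, a subsequence converges to a feasible point $(x,r,u,w,f(x))$. This point is not a local minimizer, a contradiction. $\square$

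## 4 Feasible points of the reformulation

Let $\Omega=\{x\mid h(x)=0,\ \underline x\le x\le\overline x\}$, where bounds may be infinite and $h$ and $F$ are $C^1$. The residuals of the equality constraints displayed in (3) are

$$a=\langle r,w\rangle,\qquad b=\langle e-r,u\rangle,\qquad c=\langle e,r\rangle-p,\qquad s=u-w+F(x)-ze.$$

Minimizing the sum of squares of infeasibilities is the problem

$$\begin{aligned}
&\text{Minimize } a^2+b^2+c^2+\|s\|^2+\|h(x)\|^2\\
&\text{s.t. } u\ge0,\quad 0\le r\le e,\quad w\ge0,\quad \underline x\le x\le\overline x.
\end{aligned} \tag{4}$$

**Theorem 4.1.** *If $(x,r,u,w,z)$ is a KKT point of (4) and $x\in\Omega$, then it is feasible for (3).*

*Proof.* Up to a factor $2$, the partial gradients of the objective are

$$g_r=aw-bu+ce,\qquad g_u=b(e-r)+s,\qquad g_w=ar-s,\qquad g_z=-\langle e,s\rangle.$$

Stationarity in $u,w,z$ means that $g_u,g_w\ge0$ and $\langle g_u,u\rangle=\langle g_w,w\rangle=g_z=0$. That is,

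$$-b(e-r)\le s\le ar,\qquad \langle u,s\rangle=-b^2,\qquad\langle w,s\rangle=a^2,\qquad\langle e,s\rangle=0. \tag{5}$$

The inequalities in (5) show that $0\le r-ts\le e$ for small $t>0$. So stationarity in $r$ gives

$$0\ge\langle g_r,s\rangle=a^3+b^3.$$

Since $a,b\ge0$, we get $a=b=0$, and then $s=0$ by (5). Now $g_r=ce$. Stationarity in $r$ toward the point $(p/m)e$ gives $0\le\langle ce,(p/m)e-r\rangle=-c^2$, so $c=0$. $\square$

## 5 KKT points of the reformulation

In this section the $f_i$ are $C^1$ on $\mathbb R^n$. Farkas' lemma states that a vector $g$ is a nonnegative combination of $a_1,\dots,a_q$ if and only if $\langle g,\delta\rangle\ge0$ whenever $\langle a_j,\delta\rangle\ge0$ for all $j$; see [9, Chapter 12].

At a feasible point of a smooth program, call $\delta$ a *linearized direction* if the derivative along $\delta$ of each equality constraint is zero, and that of each active inequality constraint, written as $\ge0$, is nonnegative. Counting an equality as two inequalities, Farkas' lemma says:

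> A feasible point is a KKT point if and only if the objective has nonnegative derivative along every linearized direction.

This equivalence requires no constraint qualification.

**Theorem 5.1.** *Let $\Omega=\mathbb R^n$ and let $x$ be a first-order stationary point of (1). Then every feasible point $(x,r,u,w,z)$ of (3) with $z=f(x)$ is a KKT point of (3).*

*Proof.* Otherwise there is a linearized direction $(d,r',u',w',z')$ with $z'<0$. Let $S=\{i\mid r_i>0\}$. Linearizing $\langle r,w\rangle=0$ gives

$$\sum_{i=1}^m (r_iw_i'+w_ir_i')=0. \tag{6}$$

None of these products is negative: $r_i>0$ forces $w_i=0$ and so $w_i'\ge0$, and symmetrically $w_i>0$ forces $r_i'\ge0$. Hence $w_i'=0$ for all $i\in S$.

For $i\in S\cap E(x)$, Lemma 3.1(a) gives $u_i=0$, so $u_i'\ge0$. Linearizing $f_i(x)=z-u_i+w_i$, we obtain

$$\langle\nabla f_i(x),d\rangle=z'-u_i'+w_i'\le z'<0. \tag{7}$$

By Lemma 3.1(a), $S$ has at least $p$ elements and lies in $L(x)\cup E(x)$. So (7) holds for at least $p-\#L(x)\ge1$ indices of $E(x)$. Thus $d\ne0$, and $d/\|d\|$ violates (2). $\square$

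By Theorem 2.1 and Lemma 3.1(b), every local minimizer of (1) on $\mathbb R^n$ therefore generates a KKT point of (3). The next theorem shows that the condition $z=f(x)$ is necessary.

**Theorem 5.2.** *If $\Omega=\mathbb R^n$, every KKT point $(x,r,u,w,z)$ of (3) has $z=f(x)$.*

*Proof.* Otherwise $z>f(x)$, and Lemma 3.1(c) gives a feasible segment starting at the point. Its direction $(0,0,-r,e-r,-1)$ is a linearized direction along which $z$ has derivative $-1$. This contradicts the KKT property. $\square$

**Remark.** A remark in [3] records sharper information on the multipliers in Theorem 5.1. Our proof gives this as well. It remains valid if the equalities in (6) and (7) are weakened to $\le$. So it shows that the same point is a KKT point of

$$\text{Minimize } z\quad\text{s.t. }\ \langle r,w\rangle\le0,\quad u-w+F(x)-ze\le0,\quad r,u,w\ge0.$$

Let $\gamma,\lambda,\pi\ge0$ be the multipliers of the first constraint, the second constraint and $w\ge0$, respectively. The KKT conditions in $z,x,w,u$ give

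$$\sum_{i=1}^m\lambda_i=1,\qquad\sum_{i=1}^m\lambda_i\nabla f_i(x)=0,\qquad\lambda+\pi=\gamma r,\qquad u_i\lambda_i=w_i\pi_i=0\ \ \text{for all } i.$$

These are conditions (61)–(65) of [3].

## 6 Final remarks

The proof of Theorem 5.1 uses $\Omega=\mathbb R^n$ only to know that $d/\|d\|$ is a unit tangent direction. Suppose instead that $\Omega$ is described by finitely many $C^1$ equalities and inequalities, which are included among the constraints of (3). Then $d$ is a linearized direction for these constraints. Abadie's qualification at $x$ says that every such direction is tangent to $\Omega$. Under that qualification, Theorem 5.1 therefore holds with the same proof. This covers polyhedral domains, such as the simplex of portfolio weights.

The qualification cannot simply be omitted. Take $\Omega=\{x\in\mathbb R^2\mid x\ge0,\ x_1x_2=0\}$, $m=p=2$, $f_1=x_1-2x_2$ and $f_2=x_2-2x_1$. On $\Omega$ we have $f=x_1+x_2$, so the origin solves (1). At the feasible point $(x,r,u,w,z)=(0,e,0,0,0)$, the choice $d=(1,1)$, $r'=u'=w'=0$, $z'=-1$ is a linearized direction. Hence this point is not a KKT point of (3).
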